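# The sample complexity of ε-BIC to BIC transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

An ε-Bayesian incentive compatible (ε-BIC) mechanism can be made exactly BIC, at a revenue loss of order $\sqrt\varepsilon$ per bidder, using samples from the unknown prior. Published transformations need a number of samples polynomial in the number $K$ of types, and the question of a lower bound was left open. We determine the sample complexity for any fixed number of bidders and all large $K$. A loss of $\alpha\gtrsim\sqrt\varepsilon$ per bidder requires $\Omega(\alpha^{-3}\ln K)$ samples, and $O(\alpha^{-3}\ln(1/\alpha)\ln K)$ samples suffice. The classical $O(\sqrt\varepsilon)$ guarantee therefore costs $\varepsilon^{-3/2}\ln K$ samples, up to a factor $\ln(1/\varepsilon)$. Both bounds are information-theoretic.

## 1 Introduction

Learning an auction from data raises a difficulty that prediction problems do not have. Bayesian incentive constraints are expectations under the unknown prior, so estimation error makes a learned mechanism untruthful. Accordingly, the multi-bidder learning algorithms of Gonczarowski and Weinberg (2018) and Brustle et al. (2020) return ε-BIC mechanisms.

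An ε-BIC to BIC transformation removes this error at a revenue loss of $O(n\sqrt\varepsilon)$ for $n$ bidders (Daskalakis and Weinberg, 2012; Rubinstein and Weinberg, 2015). With only sample access to the prior, the best published general result is that of Cai et al. (2021), which uses $\mathrm{poly}(n,K,1/\varepsilon)$ samples. Since $K$ is exponential in the number of items, Gonczarowski and Weinberg asked whether polynomially many samples could suffice. Cai et al. asked whether there is instead a sample lower bound, analogous to the exponential query lower bound of Gergatsouli et al. (2019).

In this paper we identify the rate, which is $\alpha^{-3}\ln K$ for a loss of $\alpha$ per bidder. To our knowledge, our lower bound is the first that grows with $K$ in this setting. It rules out both a sample size independent of the type space and the usual rate $\alpha^{-2}\ln K$. The upper bound goes below the $\alpha^{-4}\ln K$ that uniform convergence would give. It does so by using a small share of the allocation to create incentive margins where sampling noise needs them.

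Section 2 gives the model and reviews earlier techniques. Section 3 defines an auction that is exactly BIC under every prior. Section 4 states the two bounds, whose proofs are in the appendix.

## 2 Incentive compatibility and transformations

**Mechanisms.** There are $n\ge2$ bidders. Bidder $i$ has a type in a set $T_i$ of size at most $K$, where $K\ge2$, drawn independently from $D_i$. The outcomes $o=(o_1,\dots,o_n)$ form a finite set of any size. This set is *downward closed*: any $o_i$ may be replaced by a null outcome $\bot$. Values satisfy $v_i(t,o_i)\in[0,1]$ and $v_i(t,\bot)=0$, and utility is value minus payment.

A mechanism maps reports to a lottery over outcomes and to payments. It is *ε-BIC* if no type in $T_i$ gains more than $\varepsilon$ in expectation by misreporting against truthful opponents, and *BIC* if this holds with $\varepsilon=0$. It is *individually rational* (IR) if every truthful type has nonnegative expected utility. We write $\mathrm{Rev}$ for expected revenue.

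**Transformations.** A transformation knows the environment and a mechanism $M$ with payments in $[0,1]$. It receives the reports and $N$ independent samples from each $D_i$, and it chooses an outcome and real payments. As in the work cited above, bidders do not see the samples, so the induced mechanism averages over them. Computation is unrestricted.

**Definition 1 (Sample complexity).** $N^*(n,K,\varepsilon,\alpha)$ is the least $N$ such that every environment and every $M$ admit a transformation with the following property. For each prior under which $M$ is ε-BIC and IR, the induced mechanism is BIC, is IR, and has revenue at least $\mathrm{Rev}(M)-n\alpha$.

**Replica–surrogate matching.** Hartline et al. (2011) hide each bidder among sampled replicas and run a Vickrey–Clarke–Groves (VCG) auction that matches replicas to surrogate types. Dughmi et al. (2017) and Cai et al. (2021) implement regularized versions from samples. A good matching needs enough samples to cover the type space, which explains the polynomial dependence on $K$.

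We keep the hidden replicas, which Dughmi and Xu (2016) also use for persuasion. We also keep the standard price discount (Balcan et al., 2005; Daskalakis and Weinberg, 2012). We do not use a matching.

## 3 Minibatch auctions

Suppose that a bidder is placed at a random position in a batch of samples from her prior. Given the batch, her type is exactly uniform on it. Incentive constraints computed on such batches are therefore exact.

### 3.1 Notations and definitions

For bidder $i$, we identify a lottery with its vector of expected values $y\in[0,1]^{T_i}$. These vectors form a polytope $\mathcal Y_i$ containing $0$. By downward closure, each is realized by a lottery that gives $\bot$ to all other bidders.

A *potential* is a function $W_i:T_i\to[0,\infty)$ with minimum $0$. It defines a price and a regret,
$$\pi_i(y)=\max_t\,[y(t)-W_i(t)],\qquad \mathrm{reg}_i(s,y)=\pi_i(y)-y(s)+W_i(s).$$
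We have $\pi_i(y)\in[0,1]$, $\pi_i(0)=0$ and $\mathrm{reg}_i\ge0$.

**Definition 2 (Minibatch auction).** Fix potentials and $\alpha\in(0,1)$.

1. For each $i$, form a list $(t_{i,a})_{a\le N}$. It holds the report of bidder $i$ at an independent uniform position $J_i$, and fresh samples from $D_i$ elsewhere.
2. A *plan* $A$ assigns a lottery $A(j)$ to each $j\in[N]^n$. Let $A_{i,a}\in\mathcal Y_i$ be the average of $A(j)$ over all $j$ with $j_i=a$. Choose, as a function of the lists, a plan maximizing
$$\sum_{i,a}\big[A_{i,a}(t_{i,a})-(1-\alpha)\pi_i(A_{i,a})\big].\tag{1}$$
3. Let $V$ be the maximum of (1), and let $V_{i,a}$ be its maximum once the term $A_{i,a}(t_{i,a})$ is deleted. Put $c_{i,a}=A_{i,a}(t_{i,a})-V+V_{i,a}$.
4. Draw $o$ from $A(J_1,\dots,J_n)$. With $a=J_i$, charge bidder $i$ the amount $c_{i,a}\,v_i(t_{i,a},o_i)/A_{i,a}(t_{i,a})$, where $0/0=0$.

### 3.2 Properties

**Proposition 3 (Truthfulness and revenue).** Under every prior, the minibatch auction is BIC, and a truthful bidder pays between $0$ and her realized value. Moreover, let $A^\circ$ be any plan chosen as a function of the lists, and put $S_i=t_{i,J_i}$ and $y_i=A^\circ_{i,J_i}$. Then
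$$\mathrm{Rev}\ \ge\ \sum_i\mathbb E\Big[y_i(S_i)-W_i(S_i)-\frac{\mathrm{reg}_i(S_i,y_i)}{\alpha}\Big]-n\alpha .$$

*Proof.* Values are nonnegative, so $V\ge V_{i,a}$. Giving bidder $i$ the outcome $\bot$ whenever $j_i=a$ cancels the summand $(i,a)$ of (1) and changes no other summand. These two facts give
$$(1-\alpha)\pi_i(A_{i,a})\le c_{i,a}\le A_{i,a}(t_{i,a}),$$
which proves the claim on payments.

Condition on $J_i=a$, on the samples of bidder $i$, and on the other lists. Against truthful opponents, $J_{-i}$ is still uniform. So bidder $i$ receives $A_{i,a}$ and pays $c_{i,a}$ in expectation. Her utility equals (1), evaluated with her true type at the chosen plan, minus $V_{i,a}$. As $V_{i,a}$ does not depend on her report, truthful reporting is optimal.

Each summand of (1) equals $W_i-\mathrm{reg}_i+\alpha\pi_i$. Optimality of $A$ therefore gives
$$\sum_{i,a}\pi_i(A_{i,a})\ge\sum_{i,a}\big[\pi_i(A^\circ_{i,a})-\mathrm{reg}_i(t_{i,a},A^\circ_{i,a})/\alpha\big].$$
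To conclude, use $\pi_i(y)\ge y(s)-W_i(s)$, $c_{i,a}\ge\pi_i(A_{i,a})-\alpha$, and $\mathrm{Rev}=N^{-1}\mathbb E\sum_{i,a}c_{i,a}$. ∎

## 4 Sample complexity: upper and lower bounds

Below, $c,C,C_0$ denote positive absolute constants.

### 4.1 Upper bound

**Theorem 4 (Upper bound).** If $C_0\sqrt\varepsilon\le\alpha\le1/2$, then
$$N^*(n,K,\varepsilon,\alpha)\le C\,n\,\alpha^{-3}\ln(1/\alpha)\ln(K/\alpha).$$
The transformation is BIC and ex post IR under every prior, and it never pays the bidders.

For items whose values lie on a finite grid, $\ln K$ is linear in the number of items. The bound is then polynomial, whatever the correlation between items.

By Proposition 3, we need potentials with regret $O(\alpha^2)$. Estimating all expected values to that accuracy would take $\alpha^{-4}\ln K$ samples. Instead, with small probability we give a bidder who reports $s$ a *test lottery* $g_s$. Together with a function $G$ that adjusts utilities, the tests create a margin
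$$d_s(t)=G(t)-G(s)-g_s(t)+g_s(s)$$
against type $t$ reporting $s$. The next lemma shows that these margins can absorb the noise, leaving a remainder of order $1/N$.

**Lemma 5 (Margins against noise).** Let $|T|\le K$, and let $\mathcal Y\subset[0,1]^T$ be compact, convex and contain $0$. Take $Z_{s,k}\in\mathcal Y$ for $s\in T$ and $k\le N$, with averages $z_s=N^{-1}\sum_kZ_{s,k}$. Suppose that for some $U:T\to\mathbb R$ and $\varepsilon'\ge0$,
$$z_s(t)-z_s(s)\le U(t)-U(s)+\varepsilon'\qquad\text{for all }s,t.\tag{2}$$
Let $\Xi_s=N^{-1}\sum_k\xi_kZ_{s,k}$, where $\xi$ is a standard Gaussian vector. For every $\vartheta>0$ and every integer $L\ge1$, there are $G:T\to\mathbb R$ and $g_s\in\mathcal Y$ such that, for all $s$,
$$\mathbb E\max_t\big[\vartheta\,\Xi_s(t)-d_s(t)\big]\le\frac{3L\vartheta^2\ln K}{N}+\varepsilon'+2^{-L}.$$

The left side is an offset complexity in the spirit of Liang et al. (2015), except that the mechanism designs the offset. The proof, in Appendix A, passes by duality to a stationary Markov chain on types. It then uses the fact that all time scales of the chain share a total entropy of $\ln K$.

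### 4.2 Lower bound

**Theorem 6 (Lower bound).** Let $\varepsilon>0$, $0<\alpha\le1/260$ and $m=\alpha^{-1}+\alpha^3\varepsilon^{-2}$. If $\ln K\ge Cm\ln m$, then
$$N^*(2,K,\varepsilon,\alpha)\ge c\,\alpha^{-3}\ln K.$$

Informally, the hard mechanism earns an extra $\alpha$ through $1/\alpha$ successive tests, each of which deters misreports by $\alpha^2$. A related gain from small incentive slack appears in Balseiro et al. (2024). Each test uses $\alpha\ln K$ nats of the type's description, so certifying it takes $\alpha\ln K/\alpha^4$ samples. The proof is in Appendix C.

Adding bidders with zero values extends the lower bound to any fixed $n$. The two theorems then give the following.

**Corollary 7.** Fix $n\ge2$ and $b\ge C_0$. For small $\varepsilon$, and $\ln K$ at least a large multiple of $\varepsilon^{-1/2}\ln(1/\varepsilon)$,
$$\varepsilon^{-3/2}\ln K\ \lesssim\ N^*(n,K,\varepsilon,b\sqrt\varepsilon)\ \lesssim\ \varepsilon^{-3/2}\ln(1/\varepsilon)\ln K,$$
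with constants depending only on $n$ and $b$.

## 5 Conclusion

Making a mechanism exactly BIC costs a number of samples that is logarithmic in the number of types and cubic in the inverse loss. A factor $\ln(1/\alpha)$ and the dependence on $n$ remain open. We do not claim that the transformation is computationally efficient. The lower bound concerns general valuations and a fixed sample budget. It does not cover additive bidders, or a budget that holds only in expectation.

## Appendix

**Outline.** Appendix A proves Lemma 5, Appendix B proves Theorem 4, and Appendix C proves Theorem 6. Notation introduced in each is local to it.

### A Margins against noise

**Duality.** The maximum over $s$ of the quantity to be bounded equals the maximum of
$$\mathbb E\big[\vartheta\,\Xi_{X_0}(X_1)-d_{X_0}(X_1)\big]$$
over random pairs $(X_0,X_1)\in T^2$ with $X_0$ independent of $\xi$. The conditional laws of such pairs given $\xi$ form a convex, weakly compact subset of $L^2$. The payoff is continuous and affine in this law, and also in $(G,g)$. By Sion's minimax theorem, we may fix the pair and then minimize over $(G,g)$.

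The infimum over $G$ is $-\infty$ unless $X_0$ and $X_1$ have the same law, so assume that they do. On their common support, let $R$ be the transition matrix from $X_0$ to $X_1$. Set
$$\kappa(s)=\max_{z\in\mathcal Y}\,[z(s)-Rz(s)]\ge0,\qquad\bar\kappa=\mathbb E\kappa(X_0).$$
Minimizing over $g$ leaves $\vartheta\,\mathbb E\,\Xi_{X_0}(X_1)-\bar\kappa$, which we now bound.

**Decomposition over time scales.** Using fresh randomness, extend $(X_0,X_1)$ to a stationary Markov chain with transitions $R$. Telescoping gives
$$\mathbb E\,\Xi_{X_0}(X_1)=\sum_{l=0}^{L-1}\mathbb E\big[(\Xi_{X_0}-R^{2^l}\Xi_{X_0})(X_{2^l})\big]+\mathbb E\,\Xi_{X_0}(X_{2^L}).\tag{3}$$

**Information.** We use the entropy increments of the chain, as Benjamini et al. (2015) do for harmonic functions. Let
$$\Delta_j=I(X_j;X_1\mid X_0)=H(X_j\mid X_0)-H(X_{j-1}\mid X_0).$$
This sequence is nonincreasing by data processing, and its sum is at most $\ln K$. Hence $\sum_{l\ge0}2^l\Delta_{2^l}\le2\ln K$.

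Data processing and the independence of $X_0$ and $\xi$ also give $I(\xi;X_0,X_j)\le\Delta_j$. Any law $\nu$ on $\mathbb R^N$ satisfies $|\mathbb E_\nu\xi|^2\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))$. So, as in Russo and Zou (2016), every $a:T^2\to\mathbb R^N$ satisfies
$$\mathbb E\langle a(X_0,X_j),\xi\rangle\le\sqrt{2\Delta_j\,\mathbb E|a(X_0,X_j)|^2}.\tag{4}$$

**Variance.** Let $f_k=(Z_{X_0,k}-R^jZ_{X_0,k})(X_j)\in[-1,1]$. Every $z\in\mathcal Y$ satisfies $z-R^jz\le\sum_{i<j}R^i\kappa$, so $\mathbb E(f_k)_+\le j\bar\kappa$. The same inequality, together with (2) and stationarity, gives
$$-\frac1N\sum_k\mathbb Ef_k=\mathbb E[z_{X_0}(X_{2j})-z_{X_0}(X_0)]+\mathbb E[z_{X_0}(X_0)-z_{X_0}(X_j)]\le\varepsilon'+j\bar\kappa.$$
Since $f_k^2\le2(f_k)_+-f_k$, we obtain $N^{-1}\sum_k\mathbb Ef_k^2\le3j\bar\kappa+\varepsilon'$.

**Conclusion.** Apply (4) to each term of (3), using $0\le Z_{s,k}\le1$ for the last one. The Cauchy–Schwarz inequality with weights $2^l$ gives
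$$\mathbb E\,\Xi_{X_0}(X_1)\le2\sqrt{\frac{\ln K}N}\,\sqrt{3L\bar\kappa+2\varepsilon'+2^{-L}}.$$
By the arithmetic–geometric mean inequality,
$$\vartheta\,\mathbb E\,\Xi_{X_0}(X_1)-\bar\kappa\le\frac{3L\vartheta^2\ln K}N+\frac{2\varepsilon'+2^{-L}}{3L}.$$
This is strictly below the claimed bound, so suitable $G$ and $g$ exist. ∎

### B Upper bound

We prove a loss of $O(n\alpha)$ when $\varepsilon\le\alpha^2$. Theorem 4 follows by rescaling $\alpha$. Set
$$\beta=\alpha/n,\quad r=4n\alpha,\quad\vartheta=32/\beta,\quad L=\lceil\log_2(1/\alpha)\rceil,\quad\lambda=\ln(K/\alpha),$$
so that $\beta r=4\alpha^2$. Let $N=\lceil C_1nL\lambda/\alpha^3\rceil$ for a large constant $C_1$. We learn the potentials from two training samples of size $N$, then run the minibatch auction. This uses at most $3N$ samples per bidder. Proposition 3, applied conditionally on the training samples, gives every claim except the revenue bound.

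We use two standard results.

- **Sudakov–Fernique inequality** (see Chatterjee, 2005). If Gaussian vectors $X,Y$ have equal means and $\mathbb E(X_t-X_{t'})^2\le\mathbb E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\mathbb E\max_t X_t\le\mathbb E\max_t Y_t$.
- **Talagrand's inequality** (Bousquet, 2002). Consider a class of $[-1,1]$-valued functions that contains $0$ and has variances at most $v$. Let $S=\sup_f(P_N-P)f$, where $P_N$ is the mean over $N$ independent draws from $P$. With probability at least $1-e^{-x}$, we have $S\le2\mathbb ES+C(\sqrt{vx/N}+x/N)$.

Fix a bidder and drop her index. Let $\omega$ be the opponents' types, and let $Z_s(\omega)\in\mathcal Y$ be her lottery under $M$ when she reports $s$. Put
$$f_{s,t}(\omega)=Z_s(\omega)(t)-Z_s(\omega)(s).$$
Write $P$ for expectation over $\omega$, and $P_1,P_2$ for the two training means. Let $U\ge0$ be her truthful expected utility in $M$, and let $\widehat U$ be its estimate from the first sample. The ε-BIC property gives
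$$Pf_{s,t}\le U(t)-U(s)+\alpha^2.\tag{5}$$

#### B.1 Learning the margins

Apply Lemma 5 to the vectors $Z_s(\omega_k)$ of the first sample, with multiplier $6\vartheta$ and $\varepsilon'=2\alpha$. Choose $G,g$ satisfying its conclusion, with $\min G=0$. If there are none, set both to zero.

**Lemma 8.** With probability at least $1-2\alpha^2$ over the first sample, $\|\widehat U-U\|_\infty\le\alpha$ and the following holds. For every $s$, every $|\vartheta'|\le\vartheta$ and a fresh empirical mean $P_N$,
$$\mathbb E\max_t\big[\vartheta'(P_N-P)f_{s,t}-d_s(t)\big]\le r.\tag{6}$$

*Proof.* By Hoeffding's inequality, with probability at least $1-\alpha^2$ all the $\widehat U(t)$ and $P_1f_{s,t}$ are within $\alpha$ of their means. Then (5) implies (2), so $G$ and $g$ exist.

Consider the functions $q=(f_{s,t}-f_{s,t'})^2$, which take values in $[0,1]$. They satisfy $Pe^{q}\le e^{2Pq}$ and $Pe^{-q}\le e^{-Pq/2}$. By the second inequality and a union bound, with probability at least $1-\alpha^2$ they all satisfy $Pq\le2P_1q+6\lambda/N$. We condition on both events.

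Fix $s$ and let $Y=\max_{t,t'}(P_Nq-2Pq)\ge0$. The first inequality gives $\mathbb EY\le2\ln K/N$. Moreover,
$$P_Nq\le4P_1q+12\lambda/N+Y.\tag{7}$$

For a centered random vector $X$, the functional $\Phi(X)=\mathbb E\max_t[X(t)-d_s(t)]$ is convex, and $\Phi(aX)$ is nondecreasing in $a\ge0$. Symmetrization costs a factor $2$, and replacing signs by Gaussians costs $\sqrt{\pi/2}$. So the left side of (6) is at most $\Phi(3\vartheta X)$, where $X(t)=N^{-1}\sum_k\xi_kf_{s,t}(\omega'_k)$ and $(\omega'_k)$ is the fresh sample.

Condition on that sample. By (7), the increments of $X$ are dominated by those of $2\Xi_s(t)+\tau\xi'_t$, where the $\xi'_t$ are independent standard Gaussians and $2N\tau^2=12\lambda/N+Y$. Also $\mathbb E\tau\sqrt{2\ln K}\le4\lambda/N$. The Sudakov–Fernique inequality and Lemma 5 give
$$\Phi(3\vartheta X)\le\frac{108L\vartheta^2\lambda}N+3\alpha+\frac{12\vartheta\lambda}N\le r,$$
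provided $C_1$ is large. ∎

Taking $\vartheta'=0$ in (6) gives $d_s(t)\ge-r$, and hence $0\le G\le1+r$.

#### B.2 Learning the potential

With the second sample, choose $W$ and lotteries $b_s\in\mathcal Y$ such that $0\le W\le\widehat U+3\alpha$ and, for all $s,t$,
$$(1-\alpha)P_2f_{s,t}+\beta\,[b_s(t)-b_s(s)]+\tfrac\beta4d_s(t)\le W(t)-W(s)+3\alpha^2.\tag{8}$$
Subtracting $\min W$ preserves these constraints and makes $W$ a potential. If the system is infeasible, take $W=0$ and $b_s=0$.

**Lemma 9.** On the event of Lemma 8, the system is feasible with probability at least $1-\alpha^2$ over the second sample.

*Proof.* We localize as in Bartlett et al. (2005). Fix $s$. For a distribution $\nu$ on $T$, let $f_\nu$ and $d(\nu)$ be the $\nu$-averages of $f_{s,t}$ and $d_s(t)$. Put $\psi(\nu)=P|f_\nu|+d(\nu)\ge-r$.

If $\psi(\nu)\le r$, then $d(\nu)\le r$ and $Pf_\nu^2\le2r$. By (6), the variable
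$$S=\sup_{\psi(\nu)\le r}(P_2-P)f_\nu$$
has mean at most $2r/\vartheta=\beta r/16$. Since $\lambda/N\le\beta^2r/C_1$, Talagrand's inequality with $x=2\lambda$ shows that $S\le\beta r/4$ for all $s$ simultaneously, with probability at least $1-\alpha^2$.

If $\psi(\nu)>r$, mix $\nu$ with the point mass at $s$, giving $\nu$ the weight $r/\psi(\nu)$. This scales $f_\nu$ and $\psi(\nu)$ by that weight, so $(P_2-P)f_\nu\le\beta\psi(\nu)/4$. In both cases,
$$(1-\alpha)(P_2-P)f_\nu-\tfrac\beta4P|f_\nu|-\tfrac\beta4d(\nu)\le\beta r/2=2\alpha^2.$$
The minimum of $P[(2w-1)f_\nu]$ over functions $w(\omega)\in[0,1]$ is $-P|f_\nu|$. The minimax theorem therefore gives one function $w$ such that, for all $t$,
$$(1-\alpha)P_2f_{s,t}+\tfrac\beta2P[wf_{s,t}]-\tfrac\beta4d_s(t)\le\big(1-\alpha+\tfrac\beta4\big)Pf_{s,t}+2\alpha^2.$$
Now take
$$b_s=\tfrac12\big(g_s+P[wZ_s]\big)\in\mathcal Y,\qquad W=\big(1-\alpha+\tfrac\beta4\big)U+\tfrac\beta2G.$$
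Inequality (8) follows from (5) and the definition of $d_s$. Finally, $0\le W\le U+\beta(1+r)/2\le U+2\alpha\le\widehat U+3\alpha$. ∎

#### B.3 Revenue

Apply Proposition 3 with the plan
$$A^\circ(j)=(1-\alpha)\,M(t_{1,j_1},\dots,t_{n,j_n})+\beta\sum_ib^{(i)}_{t_{i,j_i}},$$
where the lotteries $b^{(i)}_s$ serve only bidder $i$. A list entry of type $s$ receives $y=(1-\alpha)\widehat PZ_s+\beta b_s$, where $\widehat P$ averages over the product of the opponents' lists. When (8) holds,
$$\mathrm{reg}(s,y)\le3\alpha^2+\max_t\big[(1-\alpha)(\widehat P-P)f_{s,t}-\tfrac\beta8d_s(t)\big]+\max_t\big[(1-\alpha)(P-P_2)f_{s,t}-\tfrac\beta8d_s(t)\big].$$
Both maxima are nonnegative, as $t=s$ shows.

As in Hoeffding (1963, Section 5), $\widehat P$ is an average, over cyclic shifts of the lists, of means of $N$ independent profiles. The type $s$ is independent of those lists and of the training samples. By Jensen's inequality and (6), on the event of Lemma 8 each maximum has conditional expectation at most $\beta r/8=\alpha^2/2$.

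With probability at most $3\alpha^2$, the event of Lemma 8 or Lemma 9 fails for this bidder. Even then $W\le3$ and $\mathrm{reg}\le4$. For her true type $S$, it follows that
$$\mathbb E\,\mathrm{reg}(S,y)=O(\alpha^2),\qquad\mathbb EW(S)\le\mathbb EU(S)+O(\alpha).$$
Finally, $\mathbb Ey(S)$ is at least her expected value in $M$ minus $\alpha$. That expected value is $\mathbb EU(S)$ plus her expected payment in $M$. Proposition 3 now gives $\mathrm{Rev}\ge\mathrm{Rev}(M)-O(n\alpha)$. ∎

### C Lower bound

Set
$$h=\Big\lfloor\frac1{130\alpha}\Big\rfloor,\quad w=\Big\lceil\frac4{h^4\varepsilon^2}\Big\rceil,\quad F=hw,\quad\sigma=\frac1{2\sqrt w},\quad\gamma=\frac2{h^2\sqrt w},$$
and let $Q=320hF$ and $q=\lfloor K^{1/(2F)}\rfloor$. Then $h\ge2$, $\gamma\le\min(\varepsilon,1/2)$, $\sigma\gamma=1/(hF)$ and $F=O(m)$. The hypothesis on $K$ makes $q$ exceed a large fixed power of $F$. In particular,
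$$q\ge(Q+1)(F+1),\qquad22\gamma^{-2}q^{-1/8}\le1/Q.$$
Suppose that $N\le c\alpha^{-3}\ln K$. Since $\ln q/(14\gamma^2)\ge h^3\ln K/224$, a small $c$ ensures
$$\gamma^2(N+1)\le(\ln q)/14.\tag{9}$$
We construct an instance on which every transformation with $N$ samples loses more than $2\alpha$.

#### C.1 Hidden biases

Let $\Sigma=\{\pm1\}\times\mathbb Z_q$. A sign matrix $H\in\{\pm1\}^{q\times q}$ defines functions $\chi_e(\eta,z)=\eta H_{e,z}$ on $\Sigma$, for $e\in\mathbb Z_q$. Each has mean zero. For $B=(x_0,\dots,x_N)\in\Sigma^{N+1}$, put
$$L_e=\prod_{r=0}^N(1+\gamma\chi_e(x_r)),\qquad\bar L=\frac1q\sum_eL_e,\qquad\Psi(x)=\frac1q\sum_eL_e\,(\chi_e(x)-\gamma),$$
$$\mathrm{Err}(B)=|\bar L-1|+|\Psi(x_0)|+\big(\max_x|\Psi(x)|-2\gamma\big)_+.$$

**Lemma 10.** Some $H$ satisfies $\mathbb E\,\mathrm{Err}(B)\le1/Q$ for uniform $B$.

*Proof.* Draw $H$ uniformly. First condition on a $B$ whose second coordinates are distinct. Then $\bar L$ and the $2q$ variables $\Psi(x)$ are averages of $q$ i.i.d. terms, bounded in absolute value by $2L_e$. Their means satisfy $\mathbb E\bar L=1$, $\mathbb E\Psi(x_0)=0$ and $|\mathbb E\Psi(x)|\le2\gamma$.

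By (9), $\mathbb EL_e^4\le e^{7\gamma^2(N+1)}\le\sqrt q$. So each average has fourth central moment at most $768q^{-3/2}$. The largest of the $2q+1$ deviations therefore has mean at most $7q^{-1/8}$, and $\mathrm{Err}$ has mean at most $21q^{-1/8}$.

The second coordinates collide with probability at most $(N+1)^2/q$. We always have $\mathrm{Err}\le1+5\bar L$, and unconditionally $\mathbb EL_e^2=(1+\gamma^2)^{N+1}\le q^{1/14}$. By Cauchy–Schwarz and (9), collisions contribute at most $6(N+1)q^{1/28-1/2}\le\gamma^{-2}q^{-1/8}$. The total is at most $1/Q$. ∎

Fix such an $H$.

#### C.2 The environment

**Bidder 2.** Her type is a state $\omega\in\Sigma^F$. Her outcomes are the states and $\bot$. She has value $1$ for her own state and $0$ otherwise. Her prior is either the uniform law $\mu_0$, or the law $\mu_{j,e}$ with density $1+\gamma\chi_e(\omega_j)$ with respect to $\mu_0$, where $1\le j\le F$ and $e\in\mathbb Z_q$.

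**Outcomes of bidder 1.** She receives $\bot$, a plain good, or a test $(k,b,\omega)$ with $0\le k<F$, $b\in\mathbb Z_q^F$ and $\omega\in\Sigma^F$. The only feasibility constraint is that the test $(k,b,\omega)$ forces bidder 2 to receive $\omega$ or $\bot$. The environment is downward closed.

**Types of bidder 1.** A *main type* $(j,a)$ has a level $0\le j\le F$ and a label $a\in\mathbb Z_q^F$. It assigns quality $\varphi_{j,a}=0$ to $\bot$ and $\varphi_{j,a}=1$ to the plain good. With $I_k=\{k+1,\dots,\min(k+w,F)\}$ and $\mathrm i=\sqrt{-1}$, the quality of a test is
$$\varphi_{j,a}(k,b,\omega)=\mathbf 1\{a_\ell=b_\ell\ \ \forall\ell\in I_k,\ \ell>j\}\Big(\frac12+\frac14\,\mathrm{Im}\prod_{\ell\in I_k,\ \ell\le j}\big[1+\mathrm i\sigma(\chi_{a_\ell-b_\ell}(\omega_\ell)-\gamma)\big]\Big).$$
The product has modulus at most $(1+4\sigma^2)^{w/2}<2$, so the expression in parentheses lies in $[0,1]$.

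The valuation of $(j,a)$ is $\varphi_{j,a}/\theta_j$, where $\theta_j=2-j/F$. We also include *scaled types*, whose valuations are these multiplied by $\rho\in\{0,1/Q,\dots,1-1/Q\}$. Both type spaces have size at most $q^{2F}\le K$.

The prior of bidder 1 is fixed and supported on the main types. Level $F$ has probability $1/2$, every other level has probability $1/(2F)$, and the label is uniform.

**Adjacent levels.** Let $s=(j-1,a)$, and let $t=(j,a')$, where $a'$ is obtained by adding $e$ to $a_j$. Every test $o=(k,b,\omega')$ satisfies
$$\varphi_t(o)-\varphi_s(o)\ge c_s(o)\,(\chi_e(\omega'_j)-\gamma),\qquad|c_s(o)|\le\sigma/2,\tag{10}$$
with $c_s(o)$ independent of $e$. Indeed, if $j\notin I_k$ or the indicator of $s$ vanishes, take $c_s(o)=0$. Otherwise equality holds with $c_s(o)=\frac\sigma4\mathrm{Re}\,\Pi$, where $\Pi$ is the product for $s$. On the other two outcomes, $\varphi_t=\varphi_s$.

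#### C.3 The input mechanism

Put $\delta=\sigma\gamma/16=w/(16F^2)$ and $u_0=0$. For $j<F$, define
$$p_j=\frac14+\frac j{8F},\qquad u_{j+1}=u_j+\frac{p_j}F-\delta,\qquad x_j=u_j+\theta_jp_j.$$
Let $x_F=1$ and $p_F=1-u_F$. The $u_j$ increase within $[0,3/8]$, so the prices increase within $[0,1]$. For $j<F$ we have $x_j\in[1/2,3/4]$, because $x_0=1/2$ and the increments $\theta_{j+1}/(8F)-\delta$ lie in $[0,1/(4F)]$.

The mechanism $M$ sells bidder 2 her reported state $\omega$ at price $1$, which is truthful and IR for her. A main type $(j,a)$ pays $p_j$. If $j<F$, it receives the test $(j,a,\omega)$ with probability $1/2$, the plain good with probability $x_j-1/4$, and $\bot$ otherwise. If $j=F$, it receives the plain good. Its truthful utility is $u_j/\theta_j\ge0$ in every state.

We check the deviations of main types under $\mu_0$, multiplying each type's utility by its $\theta$.

- A type of level $j-d$, with $d\ge0$, that reports level $j$ receives quality at most $x_j$. It obtains at most $u_j-dp_j/F\le u_{j-d}$.
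- Consider a type of level $j+d$, with $d\ge1$, that reports level $j$, and let $d'=\min(d,w)$. The test has expected quality at most $\frac12+\frac14\mathrm{Im}(1-\mathrm i\sigma\gamma)^{d'}$. Since $d'\sigma\gamma\le1$, we have $\sin(d'\arctan\sigma\gamma)\ge d'\sigma\gamma/2$. So the type obtains at most $u_j+dp_j/F-d'\delta$. This is at most $u_{j+d}$, the difference being $[d(d-1)-w(d-w)_+]/(16F^2)\ge0$.

A scaled type is given its best main report under $\mu_0$ if that report yields utility at least $\gamma/2$. Otherwise it receives $\bot$ and pays nothing. Each $\mu_{j,e}$ is at total variation distance $\gamma/2$ from $\mu_0$. Hence $M$ is IR and $\gamma$-BIC, and so ε-BIC, under all of these priors. Its revenue is
$$\mathrm{Rev}(M)=1+\frac1{2F}\sum_{j<F}p_j+\frac{1-u_F}2=\frac32+\frac1{32h}.\tag{11}$$

#### C.4 Revenue of a transformation

Take a transformation with $N$ samples that is BIC and IR under all these priors. Let $\mathbf B$ consist of the actual type of bidder 2, followed by the $N$ samples from her prior. Given $\mathbf B$ and the report of bidder 1, the law of the outcome does not depend on bidder 2's prior $\mu$. We sum incentive constraints along a flow, as in Cai et al. (2016), but take each constraint under its own prior.

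**Utilities are close to bounded statistics.** Under $\mu$, all types with $\rho=0$ have the same utility $V_\mu^0\ge0$. Consider a main type $s$ of level $j$, with expected utility $V_\mu(s)$, payment $p_\mu(s)$ and quality $x_\mu(s)$. Define
$$u_\mu(s)=\theta_j\,(V_\mu(s)-V^0_\mu),\qquad\pi_\mu(s)=p_\mu(s)+V_\mu^0=\frac{x_\mu(s)-u_\mu(s)}{\theta_j}.$$
Let $x_\mu(\rho,s)$ be the expected value of $\varphi_s$ when the copy of $s$ scaled by $\rho$ is reported. The incentive constraints between consecutive copies give
$$\frac1Q\sum_{\rho<1}x_\mu(\rho,s)\le u_\mu(s)\le\frac1Q\sum_{\rho<1}x_\mu(\rho,s)+\frac1Q.$$
The left side is the expectation of a $[0,1]$-valued function of $\mathbf B$ that does not depend on $\mu$. The same is true of $x_\mu(s)$.

The likelihood ratio of $\mathbf B$ under $\mu_{j,e}$ is $L_e$, evaluated on the $j$-th coordinates of the states. By Lemma 10, for every $j$ and $s$, the averages over $e$ of $x_{\mu_{j,e}}(s)$, $u_{\mu_{j,e}}(s)$ and $\pi_{\mu_{j,e}}(s)$ are within $1/Q$, $2/Q$ and $3/Q$, respectively, of their values under $\mu_0$.

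**One level.** Take $s,t$ as in (10) and $\mu=\mu_{j,e}$. Let $o$ be bidder 1's outcome when she reports $s$. The constraint that $t$ does not gain by reporting $s$ reads
$$u_\mu(t)\ge u_\mu(s)+\frac{\pi_\mu(s)}F+\mathbb E_\mu[\varphi_t(o)-\varphi_s(o)].\tag{12}$$
Average over $a$ and $e$. For each fixed $e$, both labels are uniform.

By (10) and a change of measure, the last term averages to at least $\mathbb E_{\mu_0}[c_s(o)\Psi(\omega'_j)]$, where $\omega'$ is the state in the test $o$ and other outcomes contribute zero. Call it a *mismatch* when $o$ is a test whose state differs from bidder 2's actual type. Then
$$|\Psi(\omega'_j)|\le\mathrm{Err}+2\gamma\,\mathbf 1\{\text{mismatch}\}.$$
Let $\bar u_j$, $\bar\pi_j$ and $m_j$ be the averages over level $j$, under $\mu_0$, of $u$, $\pi$ and the mismatch probability. Then (12) gives
$$\bar u_j\ge\bar u_{j-1}+\frac{\bar\pi_{j-1}}F-\sigma\gamma\,m_{j-1}-\frac{10}Q.$$

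**Summing the levels.** We have $\bar u_0\ge0$, $\bar u_F\le1-\bar\pi_F$ and $p_\mu\le\pi_\mu$. So under $\mu_0$ the revenue from bidder 1 is at most
$$\frac1{2F}\sum_{j<F}\bar\pi_j+\frac{\bar\pi_F}2\le\frac12+\frac{5F}Q+\frac{\sigma\gamma}2\sum_{j<F}m_j.$$
A mismatch gives bidder 2 value zero. By IR, the revenue from her is at most $1-\frac1{2F}\sum_{j<F}m_j$.

Since $\sigma\gamma\le1/F$, the total revenue is at most $\frac32+\frac1{64h}$. By (11), the transformation loses at least $1/(64h)>2\alpha$. This proves Theorem 6. ∎
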